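\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Data Removal from Every Learnable Class of Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a training record is deleted, the model should become the one that would have been trained without it. Guo et al.\ certified such removal for linear models with convex losses and left non-convex losses open. We show that convexity is not needed. For every class of VC dimension $d$, given only a routine that minimizes the weighted training error, we construct a learner that has the optimal excess risk $O(\sqrt{d/n})$ and supports \emph{exact} removal with $\tilde O(d^{3/2}/\sqrt n)$ expected calls to the routine per request. After each request, the model is identical to the one obtained by retraining with the same random seed, and the whole stored state has the retrained distribution. If the routine also accepts a penalty on the model's predictions, the cost falls to $\tilde O(\sqrt{d/n})$ calls. We prove that this last bound is optimal up to logarithmic factors, even for approximate removal.
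\end{abstract}

\section{Introduction}

A trained model keeps a trace of its training records, so a request to delete a record concerns the model too. Retraining honors the request perfectly, at the price of one training run each time. \citet{guo} asked when this price can be avoided. They defined \emph{certified removal} and gave a mechanism for regularized linear models, based on a perturbed training loss and a Newton step. Their argument rests on strong convexity, and they named non-convex losses as an open challenge.

Data has since been removed from non-convex models in several ways. However, we know of no general reduction from removal to risk minimization that is both provably cheaper than retraining and provably as accurate. Methods that treat training as a black box run it on shards or on a subsample \citep{bourtoule,ullah21}. A model of VC dimension $d$ that sees a fraction $\rho$ of the $n$ records has worst-case excess risk of order $\sqrt{d/(\rho n)}$, so the saving is paid for in accuracy. Must it be?

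We show that it need not be. Suppose we can minimize the weighted training error over a class of finite VC dimension. Then we can learn the class at the optimal statistical rate and remove data exactly, with $\epsilon=\delta=0$, while retraining on only about an $n^{-1/2}$ fraction of the requests. The other requests take constant time. We assume no convexity, smoothness or parametrization, and we use no gradients or Hessians. The result extends to bounded real-valued losses. Table~\ref{tab:main} gives the dependence on $d$ and a lower bound.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
& Training routine & Excess risk $\alpha$ & $\alpha=\sqrt{d/n}$\\
\midrule
Retraining & any & $1$ & $1$\\
Subsampling & any & $d/(\alpha^2 n)$ & $1$\\
Theorem~\ref{thm:weighted} & weighted & $d^2/(\alpha n)$ & $d^{3/2}/\sqrt n$\\
Theorem~\ref{thm:penalized} & penalized & $d/(\alpha n)$ & $\sqrt{d/n}$\\
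\midrule
Lower bound (Theorem~\ref{thm:lower}) & any & $d/(\alpha n)$ & $\sqrt{d/n}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Expected calls to the training routine per request}, up to logarithmic factors.}
\label{tab:main}
\end{table}

Our learner decides which records of a small random subset it will get wrong, and then derives the model from that decision alone. It makes the decision in logarithmically many stages, each of which minimizes a randomly perturbed loss. An isolation lemma shows that each stage usually has a winner that survives many deletions, and the same training routine can certify how many. A randomized countdown then spends this budget without recording the history of requests.

The results are reductions to exact risk minimization, and do not make that problem easier. For the weighted routine, a factor $d$ remains between our upper and lower bounds.

\section{Certified Removal}
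\label{sec:def}

Let $\calH$ be a class of models and $\ell(h,z)\in\{0,1\}$ a loss, such as the classification error of $h$ on the labeled example $z$. Let $d\ge1$ be the VC dimension of the functions $z\mapsto\ell(h,z)$. A dataset $\calD$ is a set of $n$ records $z_i$ with distinct identifiers $i\in\{1,\dots,N\}$, where $N\ge2$ is fixed in advance. We write
\[
\ell_i(h)=\ell(h,z_i),\qquad L(h;\calD)=\sum_{i\in\calD}\ell_i(h).
\]
For a set $S$ of records, we call $\ell_S(h)=(\ell_i(h))_{i\in S}$ the \emph{pattern} of $h$ on $S$. A learner $A$ is \emph{$\Delta$-accurate} if, for every $\calD$,
\[
\E\,L(A(\calD);\calD)\le\min_{h\in\calH}L(h;\calD)+\Delta.
\]
Its excess empirical risk is then at most $\alpha=\Delta/n$. The notation $\tilde O$ hides powers of $\log N$.

A \emph{request} removes or inserts one record. A mechanism $M$ receives the request and the current state, which includes the dataset, and updates the model. Following \citet{guo}, we call $M$ \emph{$(\epsilon,\delta)$-certified} for $A$ if, after every fixed sequence of requests that ends at a dataset $\calD'$, its model $h$ satisfies
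\[
P(h\in\mathcal T)\le e^\epsilon P(A(\calD')\in\mathcal T)+\delta
\quad\text{and}\quad
P(A(\calD')\in\mathcal T)\le e^\epsilon P(h\in\mathcal T)+\delta
\]
for every measurable set $\mathcal T$ of models.

\paragraph{Exact removal.} Our mechanisms meet a stronger requirement. The learner draws a \emph{seed} $\omega$ independently of the data, and its model is a deterministic function $h_\omega(\calD)$. Other coins may be used for bookkeeping. We call $M$ \emph{exact} if, for each fixed seed and after every sequence of requests that ends at $\calD'$:
\begin{enumerate}[(i)]
\item the model equals $h_\omega(\calD')$;
\item the entire state has the same distribution as after training on $\calD'$ from scratch with seed $\omega$.
\end{enumerate}
Averaging over $\omega$ gives $(0,0)$-certified removal, even against an observer of the whole memory. By (i), an auditor with the seed and the retained data can recompute the model. Because the seed is fixed in this definition, (i) and (ii) also hold when requests depend on previously published models. Our bounds on accuracy and cost assume that the requests do not depend on the algorithm's randomness.

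\paragraph{Access to the model class.} We use $\calH$ only through a training routine and by evaluating the models that it returns. We consider two routines.
\begin{itemize}
\item The \emph{weighted oracle} takes records with real weights $a_i$ and returns a minimizer of $\sum_i a_i\ell_i(h)$. In binary classification, a negative weight amounts to a flipped label, so this is ordinary weighted risk minimization.
\item The \emph{penalized oracle} returns a minimizer of $\sum_i a_i\ell_i(h)+R(\ell_S(h))$, where the penalty $R$ is given by a short program and may be $+\infty$. This models a general-purpose solver that accepts side constraints.
\end{itemize}
Each oracle is a deterministic function of its input and may break ties in any way. We assume exact real arithmetic.

\paragraph{Relationship to differential privacy.} A differentially private learner supports approximate removal by doing nothing. This cannot cover all learnable classes, since even thresholds on the real line are not privately learnable \citep{almm}. Our learners are not private. They depend heavily on a few random records, and they retrain when one of these is removed.

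\section{Removal Mechanisms}

We first show that exact removal follows from a learner that can bound how many requests its model will survive. We then construct such a learner from each oracle. All proofs are in the appendix.

\subsection{Removal from a Margin}

A \emph{$(q,\rho)$-margin learner} uses its seed to mark each identifier as an \emph{anchor} with probability $q$. Along with $h_\omega(\calD)$, it defines a \emph{margin} $\gamma_\omega(\calD)\in[0,\infty]$ with two properties.
\begin{enumerate}
\item[(M1)] If $\gamma_\omega(\calD)\ge2$ and $\calD'$ results from removing or inserting a non-anchor, then $h_\omega(\calD')=h_\omega(\calD)$ and $\gamma_\omega(\calD)-1\le\gamma_\omega(\calD')\le\gamma_\omega(\calD)+1$.
\item[(M2)] For every $\calD$ and $t>0$, we have $P_\omega(\gamma_\omega(\calD)<t)\le\rho t+1/N$.
\end{enumerate}
Its \emph{budget} is the integer $m_\omega(\calD)=\min\{N,\max\{0,\lfloor\gamma_\omega(\calD)\rfloor-1\}\}$.

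\paragraph{Removal mechanism.} We could store the budget, decrease it at each request, and retrain when it runs out, much as \citet{guo} do with their gradient residual. But the counter would then carry information about earlier datasets. We instead keep a counter that is always uniformly distributed on $\{0,\dots,m_\omega(\calD)\}$ for the current $\calD$. This is possible although the mechanism usually does not know $m_\omega(\calD)$.

\medskip\noindent\textbf{Algorithm 1 (countdown).} To train, draw $\omega$, compute $h=h_\omega(\calD)$, and draw $c$ uniformly from $\{0,\dots,m_\omega(\calD)\}$. Store only $(\omega,\calD,h,c)$. On a request that changes $\calD$ to $\calD'$, do the following and then replace $\calD$ by $\calD'$.
\begin{enumerate}
\item If the record is an anchor, train on $\calD'$ with the same seed.
\item Otherwise, with probability $c/(c+1)$, decrease $c$ by one and keep $h$.
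\item In the remaining case, compute $m=m_\omega(\calD)$, $m'=m_\omega(\calD')$ and $h=h_\omega(\calD')$. Set $c$ to $t\in\{0,\dots,m'\}$ with probability proportional to
\begin{equation}
\nu(t)=\frac1{m'+1}-\frac{\mathbf 1[t<m]}{m+1}\cdot\frac{t+1}{t+2}.
\label{eq:residual}
\end{equation}
\end{enumerate}

\begin{theorem}
\label{thm:countdown}
For every $(q,\rho)$-margin learner, Algorithm~1 is exact. In any fixed sequence, each request executes step 1 or step 3 with probability $O\big(q+(\rho+1/N)\log^2N\big)$.
\end{theorem}

\subsection{Weighted Risk Minimization}
\label{sec:weighted}

Fix the accuracy parameter $\Delta$ and set
\begin{equation}
k=\lceil(2d+2)\log_2(N+1)\rceil,\qquad J=\lceil\log_2N\rceil,\qquad q=3k/\Delta.
\label{eq:params}
\end{equation}
We assume $3k\le\Delta\le N$. The seed contains independent $u_i\sim\mathrm{Unif}[0,1]$ and $g_i\sim\mathcal N(0,1)$ for all $N$ identifiers. Identifier $i$ is an anchor if $u_i\le q$.

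Models with the same pattern on the anchors have nearly the same training error. It therefore suffices to choose a good anchor pattern in a stable way.

\paragraph{Staged loss perturbation.} The obvious approach puts Gaussian weights on all anchors and minimizes once. Two models can then differ on all of the roughly $d/\alpha$ anchors, and the analysis below would give a cost of $d^2/(\alpha^2n)$. That is worse than subsampling. We instead fix the pattern on nested subsets that double in size:
\[
S_j=\{i\in\calD:u_i\le q2^{j-J}\},\qquad B_j=S_j\setminus S_{j-1}\qquad(j=0,\dots,J),
\]
where $S_{-1}=\emptyset$. Once the pattern on $S_{j-1}$ is fixed, any two remaining models are likely to differ on at most $k$ records of $B_j$, however large $B_j$ is.

\medskip\noindent\textbf{Algorithm 2 (staged learner).} Let $\sigma=\Delta/(3k(J+1))$ and $\calH_{-1}=\calH$.
\begin{enumerate}
\item For $j=0,\dots,J$, find
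\[
h_j\in\operatorname*{argmin}_{h\in\calH_{j-1}}\Big\{L(h;\calD)+\sigma\sum_{i\in B_j}g_i\ell_i(h)\Big\},
\]
and set $y_j=\ell_{B_j}(h_j)$ and $\calH_j=\{h\in\calH_{j-1}:\ell_{B_j}(h)=y_j\}$.
\item Call the oracle on the anchors $S_J$ alone, with weights $1-2\ell_i(h_J)$. Return its answer as $h_\omega(\calD)$.
\end{enumerate}

Each stage is one call to the weighted oracle. To impose $h\in\calH_{j-1}$, we add the weight $W(1-2\ell_i(h_{j-1}))$ to each $i\in S_{j-1}$, with $W$ larger than the sum of the absolute values of all other weights.

The last call returns a member of $\calH_J$. It is needed because $h_J$ may encode the whole dataset, for instance through tie-breaking. The last call sees only the anchors and their chosen pattern.

\paragraph{Certifying the margin.} Let $Y_j=\{\ell_{B_j}(h):h\in\calH_{j-1}\}$. For $y\in Y_j$, define
\[
V_j(y)=\min\{L(h;\calD):h\in\calH_{j-1},\ \ell_{B_j}(h)=y\},\qquad F_j(y)=V_j(y)+\sigma\ip{g_{B_j}}{y}.
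\]
Thus $y_j$ minimizes $F_j$. We take as margin
\begin{equation}
\gamma_\omega(\calD)=\min_{0\le j\le J}\gamma_j,\qquad
\gamma_j=\min_{y\in Y_j\setminus\{y_j\}}\frac{F_j(y)-F_j(y_j)}{\|y-y_j\|_1},
\label{eq:margin}
\end{equation}
with $\min\emptyset=\infty$. Dividing by the Hamming distance makes the margin easy to test, because $\|y-y_j\|_1=\ip{2y_j-\mathbf 1}{y_j-y}$ is affine in $y$. Indeed, $\gamma_j\ge t$ holds exactly when $h_j$ remains optimal after the weights $t(2y_j-\mathbf 1)$ are added on $B_j$. One oracle call decides this.

The next lemma controls both accuracy and margin. Its bounds depend on the diameter and size of the set of patterns, and not on the number of perturbed coordinates.

\begin{lemma}
\label{lem:isolation}
Let $Y\subseteq\{0,1\}^B$ be nonempty, with Hamming diameter at most $k$ and $\ln|Y|\le k/2$, where $k\ge1$. Let $V:Y\to\mathbb R$, $\sigma>0$ and $g\sim\mathcal N(0,I)$. Let $y^*$ minimize $F(y)=V(y)+\sigma\ip gy$, and put $\gamma=\min_{y\ne y^*}(F(y)-F(y^*))/\|y-y^*\|_1$. Then
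\[
\E\,V(y^*)\le\min_YV+\sigma k
\qquad\text{and}\qquad
P(\gamma<t)\le\frac{4kt}{\sigma}\quad\text{for all }t>0.
\]
\end{lemma}

\paragraph{Achieving exact removal.} Combining the two algorithms gives our main result.

\begin{theorem}
\label{thm:weighted}
For every class $\calH$ and every $\Delta$ with $3k\le\Delta\le N$, Algorithm~2 is $\Delta$-accurate and Algorithm~1 is an exact removal mechanism for it. Training makes $O(\log^2N)$ calls to the weighted oracle. In any fixed sequence, each request makes $O(\log^2N)$ calls with probability
\[
O\!\left(\frac{d^2\log^6N}{\Delta}\right),
\]
and otherwise makes no call and only updates the dataset and the counter.
\end{theorem}

\subsection{Penalized Risk Minimization}
\label{sec:penalized}

Linear perturbations can leave about $d$ competitors close to the winner, which accounts for the second factor of $d$. The penalized oracle lets us give each pattern its own noise, by hashing.

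Keep $k$ and $q$ as in \eqref{eq:params}, let $S$ be the set of anchors in $\calD$, and now let $\sigma=\Delta/(3k)$. The seed contains the $u_i$ and independent $r_0,\dots,r_7\sim\mathrm{Unif}[0,1]$. For $y\in\{0,1\}^S$, let $\bar y$ be the integer whose binary digits are the entries of $y$ in order of identifier. Define
\[
U_y=\big(r_0+r_1\bar y+\dots+r_7\bar y^{\,7}\big)\bmod1.
\]
We discard the null set of seeds for which this polynomial takes an integer value at some integer.

\medskip\noindent\textbf{Algorithm 3 (hashed learner).}
\begin{enumerate}
\item Minimize $L(h;\calD)+\sigma\ln U_{\ell_S(h)}$. Let $y^*$ be the minimizer's pattern on $S$.
\item Minimize again, excluding the pattern $y^*$. Let $\gamma_\omega(\calD)$ be the increase in the optimal value.
\item Call the oracle on $S$ alone, with weights $\mathbf 1-2y^*$. Return its answer as $h_\omega(\calD)$.
\end{enumerate}

\begin{theorem}
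\label{thm:penalized}
For every class $\calH$ and every $\Delta$ with $3k\le\Delta\le N$, Algorithm~3 is $\Delta$-accurate and Algorithm~1 is an exact removal mechanism for it. Training makes three calls to the penalized oracle. In any fixed sequence, each request makes at most six calls with probability $O(d\log^3N/\Delta)$, and otherwise makes none.
\end{theorem}

\subsection{Population Risk and Real-Valued Losses}

Suppose now that $\ell(h,z)\in[0,1]$. Let $d$ be the pseudo-dimension of the loss class, that is, the VC dimension of the \emph{thresholded losses} $(z,\theta)\mapsto\mathbf 1[\ell(h,z)>\theta]$. For example, any network with $p$ weights of $b$ bits has $d\le pb$. We add an independent $\theta_i\sim\mathrm{Unif}[0,1)$ for each identifier to the seed, and run our algorithms with an oracle for the thresholded losses. For zero-one losses, thresholding changes nothing.

\begin{corollary}
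\label{cor:population}
Let $\sqrt{dN}\ge3k$. Suppose that the records are i.i.d., that the requested identifiers are fixed in advance, and that the dataset always has $n\ge N/2$ records. Then there is an exact removal mechanism whose model has expected excess population risk $O(\sqrt{d/n})$ at every time. Its expected number of calls per request is $\tilde O(d^{3/2}/\sqrt n)$ with the weighted oracle and $\tilde O(\sqrt{d/n})$ with the penalized oracle.
\end{corollary}

The risk bound has no logarithmic factor and is the minimax rate for agnostic classification without any removal. Removal is cheaper than retraining once $n$ exceeds $d^3$ by logarithmic factors with the weighted oracle, and once $n$ exceeds $d$ by logarithmic factors with the penalized oracle.

\section{Lower Bounds}

A mechanism that only has to stay accurate can retrain once every $\Delta$ requests. Certification costs about $d$ times more, for every class and even if it is approximate.

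\begin{theorem}
\label{thm:lower}
Let $\calH$ be any class of binary classifiers of VC dimension $d$, under the zero-one loss, and let $d\le\Delta\le N/512$. Suppose that $A$ satisfies one of the following:
\begin{enumerate}[(a)]
\item it is $\Delta$-accurate;
\item for every distribution, its expected excess population risk is at most $\Delta/N$ on i.i.d.\ records with any fixed set of at least $N/2$ identifiers.
\end{enumerate}
Let $M$ be $(1,0.1)$-certified for $A$.
\begin{enumerate}[(i)]
\item If, on every fixed sequence of $T$ removals, $M$ changes the model at most $\lambda T$ times in expectation, then $\lambda=\Omega(d/\Delta)$.
\item Suppose that each oracle call, of any kind, returns one model, and that $M$ publishes only models returned by such calls. Suppose that training and removals together make at most $K$ calls, where $d\ge2\lceil8\ln(4K)\rceil$. If, on every fixed sequence of $T$ removals, $M$ makes at most $\lambda T$ calls after training in expectation, then $\lambda=\Omega\big(d/(\Delta\ln(4K))\big)$.
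\end{enumerate}
\end{theorem}

Part (ii) allows polynomial preprocessing and unrestricted caching. Some condition relating $d$ to $K$ is unavoidable, since a mechanism with enough preprocessing could cache a model for every pattern.

Thus, when $d$ is at least a large constant times $\log N$, the cost of black-box removal with polynomially many calls to the penalized oracle is $\tilde\Theta(d/\Delta)$ calls per request. At the minimax risk, it is $\tilde\Theta(\sqrt{d/n})$. In this model, exact removal costs only logarithmically more than $(1,0.1)$-certified removal.

\section{Related Work}

Unlearning was introduced by \citet{cao}. \citet{ginart} removed data from $k$-means by rounding to a random grid and retraining only when the rounded result changes. For convex losses, the approach of \citet{guo}, which uses the loss perturbation of \citet{chaudhuri}, was developed by \citet{descent} and \citet{sekhari}, and \citet{regehr} gave near-optimal risk bounds in the smooth strongly convex case. \citet{ullah21} and \citet{ullah23} obtained exact removal from total variation stability and couplings. They measure cost by the probability of retraining, as we do, and prove accuracy under convexity. For non-convex losses, \citet{chien}, \citet{mu} and \citet{koloskova} give approximate certificates for gradient-based training. Those methods do not need a global minimizer, so their results and ours are complementary. For general hypothesis classes, \citet{ghazi} and \citet{cherapanamjeri} study the memory needed for removal, whereas we study computation.

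Exact removal for Gibbs distributions is studied by \citet{bermudez}. If computation is ignored, a retraining frequency of $\tilde O(d/\Delta)$ follows from known tools: build a cover from a subsample \citep{abm}, draw a Gibbs sample from it, and update that sample with the lazy rule of \citet{geulen}. This requires sampling from a set of size exponential in $d$. Our contribution is to obtain removal from a few minimizations, with a model that is a fixed function of the seed and the data.

Several ingredients come from elsewhere. Lazy updates of a perturbed minimizer are due to \citet{kalai}. Lemma~\ref{lem:isolation} belongs to the family of isolation and winner-gap lemmas \citep{mvv,beier}. Its proof shifts the noise toward the winner, as in the oracle-efficient private algorithms of \citet{nrw} and \citet{nrvw}. The step we add splits this shift into a part common to all winners and a sparse part. \citet{block} perturb the loss on public examples, which play the role of our anchors; their private learners do not reach the non-private statistical rate. Lemma~\ref{lem:net} is the usual net argument \citep{haussler}. The margin is a distance to instability in the sense of \citet{thakurta}. Algorithm~3 is a weighted form of min-wise hashing with limited independence \citep{indyk}, and \citet{ermon} combined hashing with optimization oracles. Requirement (ii) of exactness is a form of history independence \citep{naor}. \citet{gupta} show that adaptive requests can become correlated with a learner's randomness. Equality with same-seed retraining does not remove that correlation.

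\section{Conclusion}

Every class that can be learned by risk minimization admits exact data removal at the optimal statistical rate, with a number of training calls per request that vanishes as the dataset grows. Three problems remain open. (1) With the weighted oracle, the optimal cost lies between $d/\Delta$ and $d^2/\Delta$, up to logarithmic factors, and we have not determined it. (2) Our certificate trusts the oracle to return a global minimizer, so it does not apply to heuristic training such as gradient descent on a deep network. (3) Our bounds on accuracy and cost do not cover requests that adapt to the published models.

\appendix
\section{Appendix}

We use Sauer's lemma in the following form: $\calH$ has at most $\Pi=(N+1)^d$ patterns on any dataset. By \eqref{eq:params}, $\ln\Pi\le k/2$.

\subsection{Proof of Theorem~\ref{thm:countdown}}

\emph{Exactness.} Fix the seed. We show by induction that $h=h_\omega(\calD)$ and that $c$ is uniform on $\{0,\dots,m\}$, where $m=m_\omega(\calD)$. This holds after training and after step 1. Consider a request for a non-anchor, and let $m'=m_\omega(\calD')$.

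Step 2 can occur only if $m\ge1$, that is, if $\gamma_\omega(\calD)\ge2$. In that case, (M1) gives $h_\omega(\calD')=h_\omega(\calD)$ and $|m'-m|\le1$. Step 3 recomputes the model. The model is therefore correct in both cases.

The probability of executing step 2 and ending with counter $t$ is
\[
\mu(t)=\frac{\mathbf 1[t<m]}{m+1}\cdot\frac{t+1}{t+2}.
\]
If $\mu(t)>0$, then $m\ge1$ and $t\le m-1\le m'$. Moreover,
\[
\mu(t)\le\frac{m}{(m+1)^2}\le\frac1{m+2}\le\frac1{m'+1}.
\]
Hence $\nu=1/(m'+1)-\mu$ is nonnegative on $\{0,\dots,m'\}$. Its total mass is $1-\sum_t\mu(t)$, which is the probability of step 3. The new counter thus equals $t$ with probability $\mu(t)+\nu(t)=1/(m'+1)$. This completes the induction.

\emph{Cost.} Step 1 has probability $q$. Given the seed, step 3 has probability at most
\[
\frac1{m+1}\sum_{c=0}^m\frac1{c+1}\le\frac{1+\ln(N+1)}{m+1}.
\]
For $t\in\{1,\dots,N\}$, we have $m<t$ exactly when $\gamma_\omega(\calD)<t+1$. By telescoping and (M2),
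\[
\E\frac1{m+1}=\frac1{N+1}+\sum_{t=1}^N\frac{P(m<t)}{t(t+1)}\le\frac2N+\rho\,(1+\ln N).
\]
The two displays give the claimed bound. \qed

\subsection{Proof of Lemma~\ref{lem:isolation}}

Fix a minimizer $y^0$ of $V$. Each variable $\ip g{y^0-y}$ is a centered Gaussian with variance at most $k$. The Gaussian maximal inequality gives
\begin{equation}
\E\max_{y\in Y}\ip g{y^0-y}\le\sqrt{2k\ln|Y|}\le k.
\label{eq:width}
\end{equation}
Since $F(y^*)\le F(y^0)$, we have $V(y^*)-V(y^0)\le\sigma\ip g{y^0-y^*}$. This proves the first claim.

For the second claim, let $\tau=t/\sigma$. We may assume $\tau\le1$, since the bound is otherwise trivial. Write $s_y=2y-\mathbf 1$, so that $\ip{s_y}{y-y'}=\|y-y'\|_1$ for all binary $y'$. The event
\[
E_y=\{y^*=y\text{ and }\gamma\ge t\}
\]
holds exactly when $y$ minimizes $V(\cdot)+\sigma\ip{g+\tau s_y}{\cdot}$ over $Y$. Split the shift as
\[
\tau s_y=\tau s_{y^0}+v_y,\qquad v_y=2\tau(y-y^0),\qquad\|v_y\|_2^2\le4\tau^2k.
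\]
Let $C_y$ be the set of $x\in\mathbb R^B$ for which $y$ minimizes $V(\cdot)+\sigma\ip{x+\tau s_{y^0}}{\cdot}$. This objective does not depend on $y$. The sets $C_y$ therefore cover $\mathbb R^B$ and overlap only within finitely many hyperplanes. For almost every $x$, let $y(x)$ be the unique $y$ with $x\in C_y$.

We have $E_y=\{g+v_y\in C_y\}$, and these events are disjoint. For $x\sim\mathcal N(0,I)$, a change of measure gives
\begin{align*}
P(\gamma\ge t)
&=\sum_{y\in Y}\E\Big[\mathbf 1[x\in C_y]\,e^{\ip x{v_y}-\|v_y\|_2^2/2}\Big]\\
&=\E\exp\Big(\ip x{v_{y(x)}}-\tfrac12\|v_{y(x)}\|_2^2\Big)\\
&\ge1-2\tau\,\E\max_{y\in Y}\ip x{y^0-y}-2\tau^2k\\
&\ge1-4\tau k.
\end{align*}
The third line uses $e^a\ge1+a$. The last uses \eqref{eq:width} and $\tau\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:weighted}}

\begin{lemma}
\label{lem:net}
Fix $\calD$. With probability at least $1-1/(N+1)$ over the variables $u_i$, all of the following hold.
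\begin{enumerate}[(a)]
\item $|S_0|\le k$.
\item For $1\le j\le J$, any two models with the same pattern on $S_{j-1}$ have different losses on at most $k$ records of $B_j$.
\item Any two models with the same pattern on $S_J$ have different losses on at most $k/q$ records of $\calD$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each record lies in $S_0$ with probability at most $1/N$. So (a) fails with probability at most $\binom N{k+1}N^{-(k+1)}\le1/(k+1)!\le2^{-k}$.

Fix two patterns on $\calD$, and let $X$ be the set of records on which they differ. Given $S_j$, its members lie in $S_{j-1}$ independently with probability $1/2$. The probability that $|X\cap S_j|>k$ and $X\cap S_{j-1}=\emptyset$ is therefore at most $2^{-k}$. Also, if $|X|>k/q$, then $P(X\cap S_J=\emptyset)\le(1-q)^{k/q}\le2^{-k}$.

By a union bound, the total failure probability is at most $(J+2)\Pi^22^{-k}$. This is at most $1/(N+1)$, because $J+2\le N+1$ and $2^k\ge(N+1)^{2d+2}$.
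\end{proof}

Let $G$ be the event of Lemma~\ref{lem:net}. Condition on values of the $u_i$ for which $G$ holds, and on the Gaussians indexed by $S_{j-1}$. Then $\calH_{j-1}$, $Y_j$ and $V_j$ are fixed, while $g_{B_j}$ is still a standard Gaussian vector. By (a) and (b), $Y_j$ has diameter at most $k$, and $\ln|Y_j|\le\ln\Pi\le k/2$. Lemma~\ref{lem:isolation} therefore applies to stage $j$.

\emph{Accuracy.} The minimum of $L$ over $\calH_{j-1}$ is $\min V_j$, and its minimum over $\calH_j$ is $V_j(y_j)$. Summing the first bound of Lemma~\ref{lem:isolation} over the stages gives
\[
\E\Big[\min_{\calH_J}L-\min_{\calH}L\;\Big|\;G\Big]\le(J+1)\sigma k=\Delta/3.
\]
The returned model lies in $\calH_J$. On $G$, part (c) shows that its loss exceeds $\min_{\calH_J}L$ by at most $k/q=\Delta/3$. The complement of $G$ contributes at most $N/(N+1)<1\le\Delta/3$ to the expected excess loss. The learner is thus $\Delta$-accurate.

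\emph{Property (M1).} Suppose that $\gamma_\omega(\calD)\ge2$ and that $\calD'$ differs from $\calD$ in one non-anchor. The sets $S_j$ and $B_j$ are unchanged. Assume inductively that $\calH_{j-1}$ is unchanged, so that $Y_j$ is too.

A removal changes every $V_j(y)$ by an amount in $[-1,0]$, and an insertion changes every $V_j(y)$ by an amount in $[0,1]$. In both cases, each difference $F_j(y)-F_j(y_j)$ changes by at most $1$. For $y\ne y_j$, this difference was at least $2$. So $y_j$ remains the unique minimizer and $\calH_j$ is unchanged. Since the denominators in \eqref{eq:margin} are at least $1$, $\gamma_j$ changes by at most $1$.

By induction, the final oracle call has the same input for $\calD$ and $\calD'$, and so it returns the same model. The minimum of the $\gamma_j$ changes by at most $1$.

\emph{Property (M2).} The second bound of Lemma~\ref{lem:isolation} and a union bound over the stages give
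\[
P(\gamma_\omega(\calD)<t)\le\frac1{N+1}+(J+1)\frac{4kt}\sigma.
\]
So (M2) holds with $\rho=12k^2(J+1)^2/\Delta=O(d^2\log^4N/\Delta)$.

\emph{Oracle calls.} Computing the model takes $J+2$ calls. Testing whether $\gamma_\omega(\calD)\ge t$ takes $J+1$ calls, as explained in Section~\ref{sec:weighted}. Binary search over the integers $t\le N+1$ then finds $m_\omega(\calD)$ with $O(\log^2N)$ calls. A request performs these computations at most twice. Theorem~\ref{thm:countdown} completes the proof, since $q$ and $1/N$ are both $O(\rho)$. \qed

\subsection{Proof of Theorem~\ref{thm:penalized}}

The variables $U_y$ are uniform and $8$-wise independent. Indeed, evaluation at eight distinct integers is a homomorphism of $(\mathbb R/\mathbb Z)^8$ given by a nonsingular integer Vandermonde matrix. It is onto, and so it preserves the uniform distribution.

Condition on the anchors. Let $Y$ be the set of patterns of $\calH$ on $S$, and let $V(y)$ be the least training loss of a model with pattern $y$. Then $y^*$ minimizes $F(y)=V(y)+\sigma\ln U_y$, and the margin $\gamma$ is the gap between the two smallest values of $F$.

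\emph{Accuracy.} Since $\ln U_y\le0$, we have $V(y^*)-\min V\le\sigma\max_y\ln(1/U_y)$. A union bound gives
\[
\E\max_y\ln(1/U_y)\le\int_0^\infty\min\{1,\Pi e^{-s}\}\,ds=1+\ln\Pi\le k.
\]
The choice of pattern thus costs at most $\sigma k=\Delta/3$ in expectation. As before, Lemma~\ref{lem:net}(c) shows that the final call adds at most $\Delta/3+1$ in expectation. The learner is $\Delta$-accurate.

\emph{Property (M1).} A request for a non-anchor leaves $Y$ and the $U_y$ unchanged, and changes each difference $F(y)-F(y^*)$ by at most $1$. If $\gamma\ge2$, the winner and the final call are unchanged, and $\gamma$ changes by at most $1$.

\emph{Property (M2).} We show that $P(\gamma<t)=O(\tau)$, where $\tau=t/\sigma$. We may assume $\tau\le1$. Define
\[
w_y=\frac{e^{-V(y)/\sigma}}{\sum_{y'\in Y}e^{-V(y')/\sigma}},\qquad x_y=\frac{U_y}{w_y},\qquad w_{\max}=\max_yw_y.
\]
Then $F(y)=\sigma\ln x_y$ up to an additive constant, $x_y$ is uniform on $[0,1/w_y]$, and $\min_yx_y\le1/w_{\max}$.

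If $\gamma<t$, there are $y\ne y'$ and $u\le1/w_{\max}$ such that $x_y=u$, that $x_{y'}\in[u,e^\tau u)$, and that no other pattern has a value below $u$. Given $x_y=u$, the condition on $x_{y'}$ has probability at most $w_{y'}u(e^\tau-1)\le2\tau uw_{y'}$.

Now condition on both $x_y=u$ and $x_{y'}$. The number $Z$ of other patterns with value below $u$ is a sum of $6$-wise independent indicators. Since $uw_{\max}\le1$, its mean is
\[
\mu=u(1-w_y-w_{y'})\ge u-2.
\]
The sixth central moment of $Z$ is the same as for independent indicators. In its expansion, only terms in which every index occurs at least twice survive, so it is $O(\mu+\mu^2+\mu^3)$. For $u\ge4$, Markov's inequality gives $P(Z=0)=O(\mu^{-3})\le Cu^{-3}$, with an absolute constant $C$. Therefore
\[
P(\gamma<t)\le2\tau\sum_{y\ne y'}w_yw_{y'}\left(\int_0^4u\,du+\int_4^\infty Cu^{-2}\,du\right)=O(\tau).
\]
So (M2) holds with $\rho=O(1/\sigma)=O(d\log N/\Delta)$. The three calls of Algorithm~3 give both the model and the budget, and Theorem~\ref{thm:countdown} completes the proof. \qed

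\subsection{Proof of Corollary~\ref{cor:population}}

At every time, the pairs $(z_i,\theta_i)$ in the dataset are i.i.d. Since $\E_\theta\mathbf 1[\ell(h,z)>\theta]=\ell(h,z)$, thresholding leaves the population risk of every model unchanged.

For a class of zero-one functions of VC dimension $d$, the expected supremum of the difference between empirical and population means on $n$ i.i.d.\ points is $O(\sqrt{d/n})$, under the usual measurability conventions \citep[Section~8.3]{vershynin}. A $\Delta$-accurate learner therefore has expected excess population risk at most $\Delta/n+O(\sqrt{d/n})$.

Take $\Delta=\sqrt{dN}$. The assumption gives $\Delta\ge3k>d$, hence $N>d$ and $\Delta\le N$. Theorems~\ref{thm:weighted} and~\ref{thm:penalized}, applied for each fixed value of the records and thresholds, give the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $x_1,\dots,x_d$ be shattered by $\calH$, with labels in $\{-1,+1\}$. Draw independent uniform signs $s_1,\dots,s_d$ and a uniformly random order of the indices. The removals come in $d$ blocks, one for each index, in that order. The block for index $a$ removes copies of $(x_a,-s_a)$.

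Let $\calD_t$ be the dataset after $t$ blocks. Say that a model \emph{errs} on $a$ if its prediction on $x_a$ differs from $s_a$. We construct the data so that the expected total number of requests is at most $128\Delta$ and, for every $t$,
\begin{equation}
\E\big[\text{number of the first $t$ indices on which $A(\calD_t)$ errs}\big]\le d/64.
\label{eq:errors}
\end{equation}

\emph{Case (a).} Start with $b=\lceil64\Delta/d\rceil$ copies of each of the $2d$ examples $(x_a,\pm1)$. There are at most $130\Delta\le N$ records. The block for $a$ removes all copies of $(x_a,-s_a)$, so there are at most $65\Delta$ requests. Each error on a processed index adds $b$ to the excess loss. The expected number of such errors is thus at most $\Delta/b\le d/64$.

\emph{Case (b).} Start with $N$ independent uniform draws from the $2d$ examples. Mark each record independently with probability $\beta=256\Delta/N\le1/2$. The block for $a$ removes the marked copies of $(x_a,-s_a)$. The expected number of requests is $\beta N/2=128\Delta$.

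Condition on the signs and the order. Each identifier survives the first $t$ blocks independently, with probability at least $3/4$. By Hoeffding's inequality, fewer than $N/2$ survive with probability at most $e^{-N/8}\le1/128$. Given the surviving identifiers, the records are i.i.d. Their distribution gives mass $(1-\beta)\kappa$ to each $(x_a,-s_a)$ with $a$ processed, and mass $\kappa\ge1/(2d)$ to each other example. Each error on a processed index adds $\beta\kappa$ to the excess population risk. The expected number of such errors is therefore at most
\[
\frac\Delta N\cdot\frac{2d}\beta+\frac d{128}=\frac d{64}.
\]

\emph{The model must reflect the latest requests.} In both cases, given the signs and the \emph{set} of the first $t$ indices, the order of those indices is uniform and independent of $\calD_t$. It is thus also independent of a fresh run $A(\calD_t)$.

Let $t\ge d/2$ and $1\le r\le t$. By \eqref{eq:errors}, the fresh run errs in expectation on at most $(r/t)(d/64)\le r/32$ of the last $r$ processed indices. By Markov's inequality, it errs on more than $r/4$ of them with probability at most $1/8$. Apply the certificate for each fixed initial dataset, order, signs and marks, and then average. The model $h^{(t)}$ that $M$ holds after block $t$ satisfies
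\begin{equation}
P\big(h^{(t)}\text{ errs on more than $r/4$ of the last $r$ indices}\big)\le e/8+0.1<0.44.
\label{eq:recent}
\end{equation}

\emph{Part (i).} Take $r=1$. The model $h^{(t-1)}$ is independent of the sign used in block $t$, so it errs on that index with probability $1/2$. By \eqref{eq:recent}, the model changes during block $t$ with probability at least $0.06$. There are at least $d/2$ blocks with $t\ge d/2$. Hence $128\Delta\lambda\ge0.03d$.

\emph{Part (ii).} Take $r=\lceil8\ln(4K)\rceil\le d/2$, and consider the window of blocks $t-r+1,\dots,t$ for some $t\ge d/2$. At most $K$ models were returned before this window. Given these models and the order, the $r$ signs used in the window are independent and uniform. By Hoeffding's inequality and a union bound, the probability that one of these models errs on at most $r/4$ of the window's indices is at most $Ke^{-r/8}\le1/4$.

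If $M$ makes no call in the window, then $h^{(t)}$ is one of these models. Together with \eqref{eq:recent}, this shows that $M$ makes no call in the window with probability at most $0.25+0.44=0.69$. The windows ending at $t=d,d-r,d-2r,\dots$ with $t\ge d/2$ are disjoint, and there are at least $d/(2r)$ of them. Hence
\[
128\Delta\lambda\ge0.31\cdot\frac d{2r},
\]
which is the claimed bound. \qed

\end{document}
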